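# The Price of Sparsity in the Dantzig Selector

Claude

*Autonomous unpublished manuscript*

*We determine how much the Dantzig selector can lose when a sparsity constraint is added to its $\ell_1$ constraint. If $k$ nonzero coefficients are allowed and the $\ell_1$ radius $\tau$ is enlarged to $(1+\epsilon)\tau$, the worst-case loss is $\tau/(4(\sqrt k+\epsilon k))$, up to an additive $3\tau/k$. A greedy algorithm, called SPARE, attains this bound. We also find the loss up to constant factors for every number of columns, and we show that improving the constant $1/4$ is NP-hard even when an exact sparse solution exists.*

## 1 Introduction

In sparse approximation we are given a matrix $\Phi\in\mathbb R^{M\times N}$ and a vector $f\in\mathbb R^M$, and we seek a simple coefficient vector $\alpha$ with $\Phi\alpha\approx f$. We assume only that the columns $\phi_j$ of $\Phi$ satisfy $\|\phi_j\|_2\le1$. The Dantzig selector [2] measures fit by the largest correlation between a column and the residual:
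$$D(\alpha)=\|\Phi^\top(f-\Phi\alpha)\|_\infty .$$
Simplicity may mean a small norm, or a small norm together with a small support:
$$\Delta_{\ell_1}(\tau)=\{\alpha:\|\alpha\|_1\le\tau\},\qquad \Delta_{\ell_0,\ell_1}(k,\tau)=\{\alpha:\|\alpha\|_0\le k,\ \|\alpha\|_1\le\tau\}.$$
Minimizing $D$ over the first set is a linear program. Minimizing it over the second is a nonconvex problem.

Cevher, Jafarpour and Kyrillidis [1] advocate the joint constraint. Their GAME algorithm handles it for $\ell_q$ losses with additive error $\tilde O(k^{-1/2})$, and they compare the two Dantzig problems numerically. This suggests a question: *how far apart can the two optimal values be, and which constraint is responsible?* To separate the constraints, we give the sparse solution a relative slack $\epsilon\ge0$ in its norm and define
$$\Gamma_N(k,\epsilon)=\sup_{\Phi,f,\tau}\ \frac1\tau\Big[\min_{\Delta_{\ell_0,\ell_1}(k,(1+\epsilon)\tau)}D\ -\ \min_{\Delta_{\ell_1}(\tau)}D\Big].$$
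Here $\Phi$ has at most $N$ columns and any number of rows. We write $\Gamma=\sup_N\Gamma_N$.

Earlier work supplies three upper bounds. Maurey's argument [4], made algorithmic in [1, 5], gives $\Gamma(k,0)\le k^{-1/2}$. The discrepancy method of Phillips and Tai [6] for Gram matrices gives $\Gamma_N(k,0)=O(\sqrt{\log N}/k)$. Without any norm constraint, the rate of orthogonal greedy approximation [8] and the residual estimate of [9, Theorem 8] together give $O(1/k)$. The lower bounds in [5, 6] do not settle our question: those of [5] concern $\ell_q$ norms, and those of [6] concern plain averages, whereas we allow signed weights. On the computational side, the $\ell_0$ Dantzig problem has been attacked by integer programming [3], and sparse regression with Euclidean loss is hard to approximate [14].

A geometric picture explains why the constraints interact. An average of $k$ columns can leave a residual of length $k^{-1/2}$. If some column is strongly correlated with this residual, we can use that same column to reduce it. Such repairs need few extra nonzeros, but they cost $\ell_1$ norm. The worst matrices therefore contain columns that are long enough to detect the residual and too short to repair it cheaply.

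**Contents of this paper:** Our main result (Theorem 4.3) is that, for all $k\ge1$ and $\epsilon\ge0$,
$$-\frac1{4k}\ \le\ \Gamma(k,\epsilon)-\frac{1}{4(\sqrt k+\epsilon k)}\ \le\ \frac3k. \tag{1}$$
This gives the exact leading term whenever $k\to\infty$ and $\epsilon\to0$, at any relative speed. In particular, the worst gap between the two problems of [1] is asymptotic to $\tau/(4\sqrt k)$. Any fixed slack, however small, improves the rate to $1/k$, with no dependence on the dimensions.

Next, we account for the number of columns (Theorem 4.5). For all $N>k$, up to absolute constants,
$$\Gamma_N(k,\epsilon)\asymp\frac1k\min\Big\{1+\frac1\epsilon,\ \sqrt k,\ \sqrt{\ln(eN/k)}\Big\}. \tag{2}$$

Finally, the guarantee in [1] is stated against the best *sparse* vector, and one might hope for a smaller error against this weaker benchmark. For fixed $\epsilon\in(0,1]$ our algorithm has additive error at most $(1+12\epsilon)\tau/(4\epsilon k)$. Theorem 5.2 shows that error below $(1-\zeta)\tau/(4\epsilon k)$ is NP-hard to achieve against that benchmark, for every $\zeta>0$.

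## 2 Preliminaries

The proof of (1) needs no outside results. The two tools below are used for (2) and for hardness, respectively.

### 2.1 Partial Colorings

**Theorem 2.1 (Lovett and Meka [16]).** *Let $w_1,w_2,\ldots$ be finitely many vectors in $\mathbb R^m$, and let $c_j\ge0$ satisfy $\sum_j e^{-c_j^2/16}\le m/16$. Then some $x\in[-1,1]^m$ has at least $m/2$ entries in $\{-1,1\}$ and satisfies $|\langle x,w_j\rangle|\le c_j\|w_j\|_2$ for all $j$.*

In [16] the entries come arbitrarily close to $\pm1$. The form above follows by compactness.

### 2.2 Constraint Games

A *game* consists of a $d$-regular bipartite multigraph with sides $U,U'$ of size $n$, finite sets $\Sigma$ and $\Omega$, and a map $\pi_{e,p}:\Sigma\to\Omega$ for each link $e$ and each endpoint $p$ of $e$. Labels $\ell,\ell'\in\Sigma$ *satisfy* the link $e=(p,p')$ if $\pi_{e,p}(\ell)=\pi_{e,p'}(\ell')$. The *value* is the largest fraction of links satisfied by a labeling of the vertices.

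The game is *balanced* if, on every link, each element of $\Omega$ has equally many preimages under the two maps. It is *$\gamma$-expanding* if its biadjacency matrix has second singular value at most $\gamma d$. We use three published facts.

* **(F1)** For some $\psi<1$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring properly colors at most a fraction $\psi$ of the edges [17].
* **(F2)** For every $\gamma>0$ there are arbitrarily large constants $d_1$ for which $d_1$-regular $\gamma$-expanding bipartite multigraphs of every size can be built in polynomial time. (Take powers of the expanders in [18, Section 2].)
* **(F3)** Suppose that parallel links carry the same maps and the value is at most $1-\nu$. Then the $t$-fold product game has value at most $e^{-ct}$, where $c>0$ depends only on $\nu$ and $|\Sigma|$ [19].

**Lemma 2.2.** *For every $\gamma\in(0,1)$, it is NP-hard to distinguish value $1$ from value at most $\gamma$ in balanced $\gamma$-expanding games in which $d$, $|\Sigma|$ and $|\Omega|$ depend only on $\gamma$.*

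*Proof.* Start from a graph as in (F1). Let $U$ contain two copies of each edge and $U'$ five copies of each vertex. Link every copy of an edge to every copy of its endpoints. The result is 10-regular.

Labels are ordered pairs of distinct colors. A label in $U$ colors the two endpoints of the edge, and a label in $U'$ colors the vertex by its first entry. Both maps on a link return the color of the shared vertex, so the game is balanced. A proper coloring gives value 1. In the other case, choosing a random copy of each edge and vertex shows that every labeling violates at least a fraction $(1-\psi)/2$ of the links.

Add the links of a $(\gamma/2)$-expanding graph of degree $d_1\ge20/\gamma$. A new link parallel to an original link inherits its maps, and every other new link gets two equal constant maps. The second singular value is now at most $10+\gamma d_1/2\le\gamma(d_1+10)$. The value is still either 1 or bounded away from 1. Products preserve balance, expansion and value 1, so (F3) completes the proof. ∎

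## 3 The SPARE Algorithm

### 3.1 A Noiseless Reformulation

By scaling, we take $\tau=1$ from now on. Let $\alpha^\circ$ solve the linear program $\min_{\Delta_{\ell_1}(1)}D$, and put $g=\Phi\alpha^\circ$. For every $\alpha$,
$$D(\alpha)\le D(\alpha^\circ)+\|\Phi^\top(g-\Phi\alpha)\|_\infty. \tag{3}$$
It therefore suffices to approximate $g$. We will use only that $\|g\|_2\le1$ and that $\langle w,g\rangle\le\|\Phi^\top w\|_\infty$ for all $w$.

### 3.2 Algorithm Description

*Shrunken Pursuit And REpair* (SPARE) first approximates $g$ in the Euclidean norm while holding back part of the $\ell_1$ budget. It then spends the reserve on removing large correlations.

> **Algorithm 1 (SPARE).**
>
> **Input:** $\Phi$, $g$, $k$, $\epsilon$. Set
> $$\theta=k^{-1/2},\qquad b=\min\{\epsilon+\theta,\tfrac12\},\qquad T=\Big\lceil\frac k{1+2b}\Big\rceil,$$
> $$\omega=\frac{1-\theta}T,\qquad \eta=\frac{1+2b}{2k},\qquad \lambda=\frac1{4bT}.$$
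>
> **Pursuit.** Let $u_0=\theta g$. For $t=1,\dots,T$, put $w_t=u_{t-1}+\omega g$, choose $\psi_t\in\{\pm\phi_j\}$ maximizing $\langle w_t,\psi_t\rangle$, and put $u_t=w_t-\omega\psi_t$. Let $\alpha'$ be the coefficient vector of $\omega\sum_t\psi_t$.
>
> **Repair.** Start from $\beta=0$ and write $r=u_T-\Phi\beta$. Repeat until neither move applies:
>
> 1. *(Backward.)* If some $\beta_j\ne0$ has $\operatorname{sign}(\beta_j)\langle\phi_j,r\rangle<\lambda$, move $\beta_j$ toward zero by $\eta$.
> 2. *(Forward.)* Otherwise, if some $j$ has $|\langle\phi_j,r\rangle|>\lambda+\eta+1/k$, add $\eta\operatorname{sign}\langle\phi_j,r\rangle$ to $\beta_j$.
>
> **Output:** $\hat\alpha=\alpha'+\beta$.

Both kinds of step have precedents. The pursuit step is the 1-sparse best response used in GAME [1], in greedy convex approximation [12], and in herding [13]. The repair moves follow the stagewise Lasso of Zhao and Yu [11]. Freund, Grigas and Mazumder [10] analyze forward moves alone as subgradient descent on $D$. Applying their analysis after the pursuit phase would give the right order, with leading constant $1/2$. The backward moves let us reach $1/4$.

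### 3.3 The SPARE Guarantees

The first lemma shows that the reserve $\theta$ can be held back without weakening Maurey's bound.

**Lemma 3.1.** *We have $\alpha'\in\Delta_{\ell_0,\ell_1}(T,1-\theta)$, $\ u_T=g-\Phi\alpha'$, and $\|u_T\|_2^2\le1/T$.*

*Proof.* The first two claims follow from $T\omega=1-\theta$. Since $\langle w_t,\psi_t\rangle\ge\langle w_t,g\rangle$,
$$\|u_t\|_2^2\le\|w_t\|_2^2-2\omega\langle w_t,g\rangle+\omega^2=\|u_{t-1}\|_2^2+\omega^2(1-\|g\|_2^2).$$
Summing over $t$ and using $T\le k$ gives
$$\|u_T\|_2^2\le\frac{\|g\|_2^2}{k}+\frac{1-\|g\|_2^2}{T}\le\frac1T.\qquad∎$$

**Lemma 3.2.** *The repair phase stops after fewer than $2k$ moves, with $\beta\in\Delta_{\ell_0,\ell_1}(k-T,b)$.*

*Proof.* The entries of $\beta$ are always multiples of $\eta$. Consider the nonnegative potential
$$F=\tfrac12\|r\|_2^2+(\lambda+\tfrac\eta2)\|\beta\|_1 .$$
Initially $F\le1/(2T)\le\eta$. A backward move changes $F$ by less than
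$$\eta\lambda+\tfrac{\eta^2}2-(\lambda+\tfrac\eta2)\eta=0.$$
A forward move changes it by less than
$$-\eta\big(\lambda+\eta+\tfrac1k\big)+\tfrac{\eta^2}2+(\lambda+\tfrac\eta2)\eta=-\tfrac\eta k.$$
Hence there are fewer than $k$ forward moves. Each backward move lowers $\|\beta\|_1$ by $\eta$, so backward moves cannot outnumber forward moves.

At termination no backward move applies. Therefore
$$\lambda\|\beta\|_1\le\langle\Phi\beta,r\rangle=\langle u_T-r,r\rangle=\tfrac14\|u_T\|_2^2-\big\|r-\tfrac12u_T\big\|_2^2\le\frac1{4T}.$$
This gives $\|\beta\|_1\le b$. Consequently $\|\beta\|_0\le\lfloor b/\eta\rfloor=\lfloor k-k/(1+2b)\rfloor=k-T$. ∎

**Theorem 3.3.** *Given $g$, SPARE uses at most $3k$ multiplications by $\Phi^\top$ and returns $\hat\alpha\in\Delta_{\ell_0,\ell_1}(k,1+\epsilon)$ with*
$$D(\hat\alpha)\le\min_{\Delta_{\ell_1}(1)}D+\frac1{4(\sqrt k+\epsilon k)}+\frac3k .$$

*Proof.* The two lemmas give the count of multiplications, $\|\hat\alpha\|_0\le k$, and $\|\hat\alpha\|_1\le1-\theta+b\le1+\epsilon$. The final residual is $r=g-\Phi\hat\alpha$. No forward move applies, so
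$$\|\Phi^\top r\|_\infty\le\frac{1+2b}{4bk}+\frac{1+2b}{2k}+\frac1k=\frac1{4bk}+\frac{2+b}k .$$
If $b=1/2$, the right side is $3/k$. Otherwise $bk=\sqrt k+\epsilon k$ and $2+b<3$. Now apply (3). ∎

## 4 The Probe Construction

### 4.1 Spread Matrices

Our lower bounds start from vectors that sum to zero, but whose sparse combinations cannot cancel.

**Definition 4.1.** Let $A>0$. A matrix $V$ with columns $v_i\in\mathbb R^L$ is *$(k,K,A)$-spread* if $\|v_i\|_2\le1$, $\ \sum_iv_i=0$, and for every $k$-sparse $x$ there is $\sigma\in\{-1,0,1\}^L$ with
$$\|\sigma\|_0\le K,\qquad\langle\sigma,Vx\rangle\ge A\sum_ix_i .$$

For $L>k$, the *simplex matrix* $I_L-\frac1L\mathbf 1\mathbf 1^\top$ is $(k,k,1-k/L)$-spread. Indeed, if $\sum_i x_i\le0$, take $\sigma=0$. Otherwise take the indicator of the support of $x$, which gives $\langle\sigma,Vx\rangle=(1-\|x\|_0/L)\sum_ix_i$.

### 4.2 Construction Description

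Let $V$ be $(k,K,A)$-spread. Choose integers $B,s\ge1$ and a number $\vartheta\in(0,1)$ such that
$$2\sqrt s\,(\epsilon+\vartheta)\ge A. \tag{4}$$
Put $J=B-1+\lceil K/s\rceil$ and define $\delta$ by
$$\frac1\delta=\frac1\vartheta+\frac{4Js(\epsilon+\vartheta)}{A^2(1-\vartheta)^2}. \tag{5}$$
Since $\delta<\vartheta$, we may set
$$a=\sqrt{\delta/\vartheta},\qquad\rho=\sqrt{1-a^2},\qquad h=\frac{\rho A(1-\vartheta)}{2s(\epsilon+\vartheta)}.$$

Partition the $L$ coordinates into $B$ blocks of size at most $\lceil L/B\rceil$. A *pattern* is a vector $z\in\{-1,0,1\}^L$ that is supported in one block and has at most $s$ nonzeros. The target is $f=(a,0)\in\mathbb R^{1+L}$, and $\Phi$ has two kinds of columns:

* a *main column* $(a,\rho v_i)$ for each column $v_i$ of $V$;
* a *probe* $(0,hz)$ for each pattern $z$.

There are at most $B\cdot3^{\lceil L/B\rceil}$ probes. By (4) we have $h\sqrt s\le1$, so every column has norm at most 1. The target is the average of the main columns, so $\min_{\Delta_{\ell_1}(1)}D=0$.

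### 4.3 The Probe Guarantees

**Lemma 4.2.** *In this instance, $D(\alpha)\ge\delta$ for every $\alpha\in\Delta_{\ell_0,\ell_1}(k,1+\epsilon)$.*

*Proof.* Suppose that $D(\alpha)<\delta$. Let $x$ and $y$ be the coefficients of $\alpha$ on the main columns and on the probes, and put $X=\sum_ix_i$. Then
$$\Phi\alpha-f=\Big(a(X-1),\ \rho Vx+h\sum_zy_zz\Big).$$
Because $f$ is an average of columns,
$$a^2|X-1|=|\langle f,\Phi\alpha-f\rangle|\le D(\alpha)<a^2\vartheta .$$
Thus $X>1-\vartheta$, and the norm constraint leaves $\|y\|_1<\epsilon+\vartheta$.

Take $\sigma$ for $x$ from Definition 4.1. If it has $K_i$ nonzeros in block $i$, it is a sum of $\sum_i\lceil K_i/s\rceil\le J$ patterns. Also $|\langle\sigma,z\rangle|\le s$ for every pattern $z$. Hence
$$
\begin{aligned}
J\,D(\alpha)&\ge\langle(0,h\sigma),\Phi\alpha-f\rangle\\
&\ge h\rho A(1-\vartheta)-h^2s(\epsilon+\vartheta)
=\frac{\rho^2A^2(1-\vartheta)^2}{4s(\epsilon+\vartheta)}=J\delta .
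\end{aligned}
$$
The last equality uses $\rho^2=\delta(1/\delta-1/\vartheta)$ and (5). This contradicts $D(\alpha)<\delta$. ∎

**Theorem 4.3.** *The bounds (1) hold for all $k\ge1$ and $\epsilon\ge0$.*

*Proof.* The upper bound is Theorem 3.3. For the lower bound, use the simplex matrix with $B=1$, $s=k$ and $\vartheta=1/(2\sqrt k)$. Then (4) holds and $J=1$. As $L\to\infty$,
$$\frac1\delta\longrightarrow2\sqrt k+\frac{4\epsilon k+2\sqrt k}{(1-\vartheta)^2}\le\frac{4(\sqrt k+\epsilon k)}{(1-\vartheta)^2}.$$
Since $(1-\vartheta)^2\ge1-k^{-1/2}$, Lemma 4.2 yields
$$\Gamma(k,\epsilon)\ge\frac{1-k^{-1/2}}{4(\sqrt k+\epsilon k)}\ge\frac1{4(\sqrt k+\epsilon k)}-\frac1{4k}.\qquad∎$$

**Remark 4.4.** The theorem also holds for columns of norm exactly 1. In the construction, replace each column $\phi$ by the pair $(\phi,\pm\sqrt{1-\|\phi\|_2^2})$, and replace $f$ by $(f,0)$. Splitting coefficients evenly shows that the convex optimum remains zero. Adding the two coefficients in each pair maps any solution back to the old instance without increasing its sparsity, its $\ell_1$ norm, or $D$.

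We now limit the number of columns. The upper bound below is a partial coloring argument in the spirit of [6, 7], with a projection step that replaces $\log N$ by $\log(N/k)$.

**Theorem 4.5.** *The estimate (2) holds for all $N>k\ge1$ and $\epsilon\ge0$, with $1/0=\infty$.*

*Proof. Lower bound.* The instance $\Phi=I_{k+1}$, $f=\mathbf 1/(k+1)$ gives $\Gamma_N\ge1/(2k)$ for every $\epsilon$. This suffices when $N<11k$.

Otherwise, use the simplex matrix with $L=2k$, so that $A=1/2$, and take
$$s=\min\{k,\lfloor\log_{11}(N/k)\rfloor\},\qquad B=\lceil k/s\rceil,\qquad\vartheta=\frac1{4\sqrt s}.$$
Condition (4) holds, and there are at most $2k+9^sk\le11^sk\le N$ columns. Moreover $Js\le3k$, so
$$\frac1\delta\le4\sqrt s+\frac{256}3k(\epsilon+\vartheta)\le86\,k\,(\epsilon+s^{-1/2}).$$
Thus $k\Gamma_N\ge\frac1{172}\min\{1/\epsilon,\sqrt s\}$. Together with $k\Gamma_N\ge1/2$, this gives the lower bound in (2).

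*Upper bound.* Theorem 3.3 accounts for the first two terms of the minimum. For the third, we may assume $k\ge128$, since $\alpha=0$ in (3) gives $\Gamma_N\le1$. We sparsify $\alpha^\circ$ in stages.

Suppose the current vector $\alpha$ has $\|\alpha\|_1\le1$ and $n>k$ nonzeros. Let $I$ index its $m=\lceil n/2\rceil$ smallest nonzero entries. Each has magnitude at most $2/n$, so the matrix $Z=[\alpha_i\phi_i]_{i\in I}$ satisfies $\|Z\|_F^2\le2/n$. Let $P$ project onto the orthogonal complement of the top $\lfloor m/64\rfloor$ eigenvectors of $Z^\top Z$. Then
$$\|ZP\|_{\rm op}^2\le\frac{64}m\|Z\|_F^2\le\frac{256}{n^2}.$$

Apply Theorem 2.1 to the following vectors:

* those eigenvectors and the vector $(|\alpha_i|)_{i\in I}$, with threshold $0$;
* the vectors $PZ^\top\phi_j$, with threshold $4\sqrt{\ln(64N/n)}$.

The hypothesis holds because $m/64+1+n/64\le m/16$. The resulting $x$ satisfies $Px=x$, $\ \sum_{i\in I}|\alpha_i|x_i=0$, and
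$$\|\Phi^\top Zx\|_\infty\le\frac{64}n\sqrt{\ln(64N/n)}. \tag{6}$$
After replacing $x$ by $-x$ if necessary, at least $n/8$ of its entries equal $-1$.

Replace $\alpha_i$ by $(1+x_i)\alpha_i$ for $i\in I$. This preserves $\|\alpha\|_1$, leaves at most $7n/8$ nonzeros, and changes $\Phi\alpha$ by $Zx$. Repeat until at most $k$ nonzeros remain. The errors (6) sum to at most
$$\frac{64}k\sqrt{\ln(64N/k)}\,\sum_{i\ge0}(7/8)^i=\frac{512}k\sqrt{\ln(64N/k)},$$
and (3) finishes the proof. ∎

## 5 Computational Hardness

We now apply the probe construction to a matrix that encodes a game. The encoding, with one column for each vertex and label, follows the approach of Arora, Babai, Stern and Sweedyk [15]. To keep the constant $1/4$, we must show that a game of small value permits almost no cancellation, however the coefficients are distributed.

Given a balanced game, index the rows of $V$ by pairs (link, element of $\Omega$), so that $L=dn|\Omega|$. For each vertex $p$ and label $\ell$, define the column
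$$v_{p,\ell}=\pm\frac1{\sqrt d}\sum_{e\ni p}\mathbf e_{(e,\pi_{e,p}(\ell))},$$
with sign $+$ on $U$ and $-$ on $U'$. These are unit vectors, and by balance they sum to zero. If a labeling satisfies every link, its $2n$ columns also sum to zero.

**Lemma 5.1.** *Let $R\ge1$ be an integer, let $\kappa\in(0,1/2)$, and put $\gamma=(\kappa^2/(R+1))^3$ and $k=Rn$. If the game is $\gamma$-expanding and has value at most $\gamma$, then $V$ is $(k,\ dk,\ (1-2\kappa)\sqrt d)$-spread.*

*Proof.* Let $x$ be $k$-sparse, and give each vertex the list $\Lambda_p=\{\ell:x_{p,\ell}\ne0\}$. Call a link *matched* if some pair of labels from its two lists satisfies it.

Put $t=\gamma^{-1/3}$. At most $Rn/t$ vertices have lists longer than $t$, and they meet at most a fraction $R/t$ of the links. A random labeling from the lists satisfies each remaining matched link with probability at least $t^{-2}$. The fraction of matched links is therefore at most $R/t+t^2\gamma=\kappa^2$.

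It follows that every vertex set $S$ contains at most $\kappa d|S|$ matched links. If $|S|\ge\kappa n$, this follows from the total count $\kappa^2dn$. If $|S|<\kappa n$, the singular value bound shows that the number of all links inside $S$ is at most
$$\frac dn|S\cap U||S\cap U'|+\gamma d\sqrt{|S\cap U||S\cap U'|}\le\frac{d|S|^2}{4n}+\frac{\gamma d|S|}2\le\kappa d|S|.$$
Let $\mu_p=|\sum_\ell x_{p,\ell}|$. Applying this bound to $S=\{p:\mu_p>\xi\}$ and integrating over $\xi>0$ gives
$$\sum_{(p,p')\ \text{matched}}\min\{\mu_p,\mu_{p'}\}\le\kappa d\sum_p\mu_p. \tag{7}$$

On the rows of a link $(p,p')$, the vector $\sqrt d\,Vx$ is a difference of two vectors whose entry sums have magnitudes $\mu_p$ and $\mu_{p'}$. Its $\ell_1$ norm there is at least
$$|\mu_p-\mu_{p'}|=\mu_p+\mu_{p'}-2\min\{\mu_p,\mu_{p'}\}.$$
If the link is unmatched, the two vectors have disjoint supports, and the norm is at least $\mu_p+\mu_{p'}$. Summing over links and using (7),
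$$\sqrt d\,\|Vx\|_1\ge(1-2\kappa)d\sum_p\mu_p\ge(1-2\kappa)d\sum_{p,\ell}x_{p,\ell}.$$
Take $\sigma=\operatorname{sign}(Vx)$, which has at most $dk$ nonzeros. ∎

**Theorem 5.2.** *Fix $\zeta\in(0,1)$. Let $\epsilon=\epsilon(k)$ be rational and computable in polynomial time, with $(\ln k)^{-1/2}\le\epsilon\le1$ for all large $k$. Given $k$ and rational $\Phi,f$, where the columns of $\Phi$ have norm at most 1, it is NP-hard to distinguish the following cases:*

* ***Yes:*** *$f=\Phi\alpha$ for some $\alpha\in\Delta_{\ell_0,\ell_1}(\zeta k,1)$.*
* ***No:*** *$D(\alpha)\ge\dfrac{1-\zeta}{4\epsilon k}$ for every $\alpha\in\Delta_{\ell_0,\ell_1}(k,1+\epsilon)$.*

*This holds for instances with $N\le k\exp(C_\zeta/\epsilon^2)$, where $C_\zeta$ depends only on $\zeta$.*

*Proof.* By decreasing $\zeta$, we may assume it is rational. Set $R=\lceil2/\zeta\rceil$ and $\kappa=\zeta/10$, and let $\gamma$ be as in Lemma 5.1. Take a game from Lemma 2.2, with $n$ large, and put $k=Rn$. Apply the formulas of Section 4.2 to its matrix $V$, with
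$$K=dk,\quad A=(1-2\kappa)\sqrt d,\quad\vartheta=k^{-1/2},\quad s=\lceil d/\epsilon^2\rceil,\quad B=\lceil\kappa K/s\rceil .$$
Condition (4) holds. Each block has at most $\lceil|\Omega|s/\kappa\rceil=O_\zeta(\epsilon^{-2})$ coordinates. This gives the stated bound on $N$, which is polynomial in $k$.

If the game has value 1, then $f$ is the average of the $2n\le\zeta k$ main columns of a satisfying labeling.

If the value is at most $\gamma$, Lemmas 5.1 and 4.2 give $D\ge\delta$ on $\Delta_{\ell_0,\ell_1}(k,1+\epsilon)$. We have $Js\le(1+\kappa)dk+s$, with $s=o(k)$ and $\vartheta=o(\epsilon)$. Hence (5) yields
$$\delta\ge\frac{(1-2\kappa)^2}{1+\kappa}\cdot\frac{1-o(1)}{4\epsilon k}\ge\frac{1-\zeta/2-o(1)}{4\epsilon k}.$$

It remains to make the instance rational. Its nonzero entries have magnitudes $a$, $\rho/\sqrt d$ and $h$. Round these three numbers down to $O(\log k)$ bits, so that $f$ and each column move by at most $k^{-2}$. The column norms stay at most 1, and the identity in the Yes case remains exact. On $\Delta_{\ell_1}(2)$ the function $D$ changes by $O(k^{-2})$, which is absorbed by the $o(1)$ term. ∎

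**Corollary 5.3.** *There is an absolute constant $c>0$ such that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns $\hat\alpha\in\Delta_{\ell_0,\ell_1}(k,1)$ with*
$$D(\hat\alpha)\le\min_{\Delta_{\ell_0,\ell_1}(k,1)}D+\frac{c\sqrt{\ln N}}k .$$

*Proof.* Apply Theorem 5.2 with $\zeta=1/2$ and $(\ln k)^{-1/2}\le\epsilon\le2(\ln k)^{-1/2}$. The minimum is zero in the Yes case and at least $\sqrt{\ln k}/(16k)$ in the No case, while $\ln N=O(\ln k)$. ∎

## 6 Conclusions

For the Dantzig selector, the slow rate $k^{-1/2}$ arises only when the sparsity constraint is combined with a nearly exact norm constraint. The expression $\tau/(4(\sqrt k+\epsilon k))$ measures this interaction, and one linear program followed by $O(k)$ greedy steps attains it. For small fixed $\epsilon$, the same expression is the threshold of NP-hardness to within a factor $1+O(\epsilon)$.

Two constants remain undetermined. When $\epsilon$ is of order one, the $O(1/k)$ term in (1) is comparable to the main term. When the number of columns is the binding restriction in (2), we have found the order of the gap but not its leading constant.
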